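\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\NN}{\mathbf{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Comment}{\medskip\noindent{\bf Comment}. }

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{\bf The Degree of Randomness of the Halting Probability of Iota and Other Combinatory Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the degree of randomness of the halting probability and of the zeta number of Iota. The results hold for every language whose programs are the applicative combinations of a finite complete basis of combinators, written in prefix notation with a complete code; halting means having a $\beta$-normal form. Let $P(x)$ be the probability that a random program evaluates to the numeral $x$, and let $\theta$ be the abscissa of convergence of $\sum_x P(x)^{\varphi}$. We prove that $0<\theta<1$ and that the first $m$ bits of either number have program-size complexity $\theta m+O(\log^2 m)$. This refutes the conjecture of Calude and Stay that the natural halting probability of Iota is asymptotically random. We also prove a coding theorem, $\theta\log(1/P(x))=H(x)+O(\log^2H(x))$, where $H$ is program-size complexity. Finally, $\theta$ itself is asymptotically random: its first $m$ bits have complexity at least $m-O(\log^2m)$. The results extend to the zeta functions of these languages at every computable $s\ge1$, with an exponent $\theta(s)<1/s$.
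\end{abstract}

\section{Introduction}

We attach an {\it output exponent} to a pure functional language and show that it is the degree of randomness of the language's halting probability. We work with {\it combinatory languages} (Definition~\ref{lang}). A program is a tree of applications over a finite complete basis of combinators. It has no input, and it halts if it has a $\beta$-normal form. Barker's Iota and binary combinatory logic are examples.

For a universal self-delimiting machine the situation is well understood. Its Omega and zeta numbers are random \cite{chaitin75,CS}, and when a program $p$ is given weight $2^{-s|p|}$, with $s>1$ computable, the degree of randomness drops to exactly $1/s$ \cite{tadaki}. A language in which data must be written as code need not be universal in this sense. Calude and Stay \cite{CS} obtained the lower bound $1/193$ for the degree of randomness of Iota's zeta number. They conjectured that Iota's natural halting probability is not random but is {\it asymptotically random}, that is, of degree 1. Counting favours the conjecture, since Iota has $2^{n-O(\log n)}$ programs of each odd length $n$ \cite{stay}.

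Fix a combinatory language and a computable $s\ge1$. Let $P(x)$ be the sum of $2^{-s|p|}$ over the programs $p$ that evaluate to the numeral $x$, and put
\[ \theta=\inf\Big\{\varphi>0 \;\Big|\; \sum_x P(x)^\varphi<\infty\Big\}. \]
Then $0<\theta<1/s$ (Proposition~\ref{exponent}). Write $H$ for program-size complexity and $\alpha[m]$ for the first $m$ bits of $\alpha$. Our main result (Theorem~\ref{main}) is that the Omega and zeta numbers $\alpha$ of the language at $s$ satisfy
\[ \theta m-O(\log^2m)\le H(\alpha[m])\le\theta m+O(\log m). \]
So the conjecture is false, and Tadaki's value $1/s$ is not attained by any combinatory language.

The same exponent converts output probability into complexity (Theorem~\ref{coding}):
\[ \theta\log(1/P(x))=H(x)+O(\log^2H(x)). \]
The property conjectured for the halting probability does hold for the exponent: $H(\theta[m])\ge m-O(\log^2m)$ (Theorem~\ref{thetarandom}).

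The main obstacle is that a program can neither inspect the text of its arguments nor time them. The halting problem might therefore carry more information per bit of code than the outputs do. To exclude this, we give every subprogram a {\it type}, which records its interaction with the surrounding code. Halting is certified by these types. A type can in turn be read, and turned into an output, at only logarithmic extra cost. The paper ends with some open problems.

\section{Combinatory languages and their exponents}

Let $\NN=\{0,1,\dots\}$. Finite objects are identified with their code numbers, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. The complexity $H$ is taken with respect to a fixed universal self-delimiting machine. For $\alpha\in(0,1)$ we use the unending binary expansion. The lower and upper limits of $H(\alpha[m])/m$ are the effective Hausdorff and packing dimensions of $\alpha$ \cite{mayordomo,AHLM}, and $\alpha$ is asymptotically random if the lower limit is 1. Logarithms are binary; inside $O(\cdot)$ they are taken to be at least 1. We often use the inequality $(a+b)^\varphi\le a^\varphi+b^\varphi$, for $a,b\ge0$ and $0<\varphi\le1$.

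For the $\lambda$-calculus we follow \cite{barendregt}. Between terms, $=$ denotes $\beta\eta$-convertibility and $\equiv$ denotes identity. We put $I\equiv\lambda x.x$, $K\equiv\lambda xy.x$, $S\equiv\lambda xyz.xz(yz)$ and $\bot\equiv(\lambda x.xx)(\lambda x.xx)$. The Church numeral of $x$ is $\overline x$. A term {\it halts} if it has a $\beta$-normal form, and is {\it solvable} if it has a head normal form. Both properties are invariant under $=$. An unsolvable term stays unsolvable under substitution, abstraction and application to arguments.

\begin{defn}\label{lang}
A {\it combinatory language} is given by a finite set $\B$ of closed terms such that every closed term is $\beta$-convertible to an applicative combination of members of $\B$. The members of $\B$ have prefix-free codewords that begin with 0 and satisfy $\sum_{b\in\B}2^{-|b|}=1/2$. A {\it program} is a member of $\B$ or an application $p_0p_1$ of programs. The latter is written as 1 followed by the codes of $p_0$ and $p_1$.
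\end{defn}

Iota \cite{barker} has the single basis term $\lambda f.fSK$, with codeword 0; our convention for halting is that of \cite{stay}. Binary combinatory logic \cite{tromp} has the basis $\{K,S\}$ and the codewords $00$, $01$.

From now on we fix a combinatory language $L$ and a computable real $s\ge1$. All constants may depend on them. The numbers $\mu(p)=2^{-|p|}$ form a probability distribution on programs, because their sum is the least solution of $A=(1+A^2)/2$. The {\it weight} of $p$ is $w(p)=2^{-s|p|}$, and the weight of a set is the sum of the weights of its members. Following \cite{tadaki,CS}, put
\[ \Omega_L(s)=\sum_{p\text{ halts}}2^{-s|p|},\qquad \zeta_L(s)=\sum_{p\text{ halts}}n_p^{-s}, \]
where $n_p$ is the integer with binary expansion $1p$. At $s=1$ these are the halting probability and the zeta number of $L$.

\begin{defn}
For a closed term $u$ let $P(u)$ be the weight of the set of programs equal to $u$. For $x\in\NN$ put $P(x)=P(\overline x)$, and define
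\[ Z(\varphi)=\sum_{x\in\NN}P(x)^\varphi,\qquad N(j)=\#\{x\mid P(x)>2^{-j}\}. \]
The {\it output exponent} of $L$ at $s$ is $\theta=\theta(s)=\inf\{\varphi>0\mid Z(\varphi)<\infty\}$.
\end{defn}

\begin{fact}\label{kleene}
Let $F$ be a partial computable map from $\NN^r$ to closed terms. Whenever $F(x_1,\dots,x_r)$ is defined, it is equal to a program of length $O(\log(x_1+\dots+x_r))$, and
\[ P(F(x_1,\dots,x_r))\ge 2^{-O(1)}P(x_1)\cdots P(x_r). \]
\end{fact}
\begin{proof}
By Kleene's theorems on definability and enumeration \cite[Chapter 8]{barendregt}, some program $f$ satisfies $f\,\overline{x_1}\cdots\overline{x_r}=F(x_1,\dots,x_r)$ on the domain of $F$. The binary expansion of $x$ yields a program of length $O(\log x)$ for $\overline x$.
\end{proof}

In particular $P(x)\ge(x+2)^{-O(1)}$, and for some integer $C_0\ge1$,
\begin{equation}\label{pair}
P(\langle x,x'\rangle)\ge2^{-C_0}P(x)P(x').
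\end{equation}

Almost all large combinators contain any prescribed subterm \cite{david,BGZ}. We need a related fact about the code that $K$ erases. Fix a program $\kappa=K$, and call a program of the form $\kappa u$ a {\it guard}.

\begin{defn}
The {\it core} of a program is the following tree. The core of a basis term is a leaf carrying that term. The core of $(\kappa u)u'$ is a unary vertex above the core of $u$. If $p_0$ is not a guard, the core of $p_0p_1$ is a binary vertex above the cores of $p_0$ and $p_1$. By a {\it vertex} of $p$ we mean a vertex of its core. The number of vertices is $\|p\|$, and $p_v$ is the subprogram at the vertex $v$.
\end{defn}

Programs with the same core are convertible. There are at most $(\#\B+2)^n$ cores with $n$ vertices.

\begin{lem}\label{tail}
There is $\xi_0>1$ such that $\mu\{p\mid\|p\|\ge n\}\le2\xi_0^{-n}$ for all $n$.
\end{lem}
\begin{proof}
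A random program is a guard with probability $\delta=2^{-1-|\kappa|}\le1/4$. Fix $n$, and for $\xi\ge1$ let $A=A(\xi)\ge1$ be the expectation of $\xi^{\min(\|p\|,n)}$. With probability $1/2$ the program is a leaf; otherwise it is $p_0p_1$ with $p_0,p_1$ independent. We always have $\|p_0p_1\|\le1+\|p_0\|+\|p_1\|$, and the last summand can be omitted if $p_0$ is a guard. Hence
\[ A\le\frac{\xi}{2}\big(1+A^2-\delta(A-1)\big). \]
At $A=1+\delta/2$ the right side is $\xi(1+\delta/2-\delta^2/8)$, which is less than $A$ for $\xi\le\xi_0=1+\delta^2/9$. As $A(\xi)$ is continuous and $A(1)=1$, we get $A(\xi_0)<1+\delta/2<2$. Now apply Markov's inequality.
\end{proof}

So there is an integer $C_1$ such that, for all $j\ge1$, the programs with $\|p\|>C_1j$ have weight at most $2^{-j-1}$. Whenever $P(x)>2^{-j}$, there is therefore a finite set $B_x$ of programs with
\begin{equation}\label{Bx}
w(B_x)>2^{-j-1},\qquad p=\overline x\ \text{ and }\ \|p\|\le C_1j\ \text{ for all }p\in B_x.
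\end{equation}

\begin{prop}\label{exponent}
We have $0<\theta<1/s$ and $Z(\theta)<\infty$. The real $\theta$ is c.e.
\end{prop}
\begin{proof}
The bound $P(x)\ge(x+2)^{-O(1)}$ gives $\theta>0$. For a core $T$ let $\mu(T)$ be the probability of the programs with that core. For $0<\varphi<1$, concavity and Lemma~\ref{tail} give
\begin{equation}\label{cores}
\sum_T\mu(T)^\varphi\le\sum_n(\#\B+2)^{(1-\varphi)n}(2\xi_0^{-n})^\varphi.
\end{equation}
This is finite for some $\varphi<1$. Since $w(A)\le\mu(A)^s$ for every set $A$, the sum (\ref{cores}) bounds $Z(\varphi/s)$. Thus $\theta<1/s$.

For $0<\varphi\le1$, (\ref{pair}) gives $Z(\varphi)\ge2^{-C_0}Z(\varphi)^2$. So $Z(\varphi)$ is either infinite or at most $2^{C_0}$. By monotone convergence $Z(\theta)\le2^{C_0}$. A rational $\varphi\in(0,1]$ is less than $\theta$ iff $Z(\varphi)>2^{C_0}$, which is a c.e.\ condition.
\end{proof}

It follows that
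\begin{equation}\label{Nupper}
N(j)\le Z(\theta)\,2^{\theta j},\qquad\limsup_{j\to\infty}\frac{\log N(j)}{j}=\theta,
\end{equation}
since a smaller upper limit would make $Z$ finite somewhere below $\theta$.

\Comment For Iota we may take $\kappa\equiv1010100$. Then (\ref{cores}) gives the crude bound $\theta(1)\le1-10^{-6}$.

\section{Decision trees and types}

We recall the infinitely $\eta$-expanded B\"ohm tree of a closed term $u$, due to Nakajima \cite{nakajima}. An {\it address} is a finite sequence of positive integers. For each address $\gamma$ reserve variables $z_{\gamma,1},z_{\gamma,2},\dots$ Put $u_\emptyset\equiv u$. Suppose that $u_\gamma$ is defined and has the head normal form
\[ \lambda z_{\gamma,1}\dots z_{\gamma,n}.\,y\,U_1\cdots U_{n+d}, \]
where the integer $d$ may be negative. Then $u$ has {\it arity} $n$ and {\it label} $\ell(u,\gamma)=(y,d)$ at $\gamma$. We put $u_{\gamma i}\equiv U_i$ for $i\le n+d$, and $u_{\gamma i}\equiv z_{\gamma,i-d}$ for $i>n+d$. For every $n'\ge n$ we then have
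\begin{equation}\label{eta}
u_\gamma\,z_{\gamma,1}\cdots z_{\gamma,n'}=y\,u_{\gamma1}\cdots u_{\gamma(n'+d)}.
\end{equation}
If $u_\gamma$ is unsolvable, the labels at $\gamma$ and at its extensions are undefined.

Write $u\sqsubseteq u'$ if the partial function $\ell(u',\cdot)$ extends $\ell(u,\cdot)$. Tuples are compared componentwise. Call $u$ {\it total} if all its labels are defined. Every halting closed term is total. We use two classical results.

\begin{thm}[\cite{hyland,wadsworth}; see {\cite[Sections 10.2, 19.2]{barendregt}}]\label{HW}
The relation $\sqsubseteq$ is the order of Scott's model $D_\infty$ on closed terms. In particular, convertible terms have the same labels, and application is monotone in both arguments. If a closed term $u'$ is obtained from a closed term $u$ by replacing occurrences of $\bot$, then $u\sqsubseteq u'$.
\end{thm}

\begin{thm}[Continuity; see {\cite[Section 14.3]{barendregt}}]\label{cont}
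Let $u^{[h]}\sqsubseteq u$ be the B\"ohm tree of $u$ cut at depth $h$, read as a term with $\bot$ at the cut and unsolvable nodes. If $M,c_1,\dots,c_r$ are closed and $Mc_1\cdots c_r$ halts, then $Mc_1^{[h]}\cdots c_r^{[h]}$ halts for all large $h$.
\end{thm}

For a tuple $\cc=(c_1,\dots,c_r)$ we abbreviate $Mc_1\cdots c_r$ to $M\cc$.

\begin{defn}
a) Fix a closed term $M$. A tuple $\cc$ of closed terms is {\it halting} if $M\cc$ halts. Halting $r$-tuples are {\it equivalent}, $\cc\sim\cc'$, if there is a tuple $\ee$ of closed terms, called a {\it witness}, such that $\ee\sqsubseteq\cc$, $\ee\sqsubseteq\cc'$ and $M\ee$ is total.

b) A {\it decision tree} for a finite family of $r$-tuples of closed terms is a finite tree whose inner nodes carry questions $(i,\gamma)$. The edges leaving a node carry distinct labels. A member $\cc$ answers $(i,\gamma)$ with $\ell(c_i,\gamma)$ and follows the corresponding edge. We require that every member can answer all the questions put to it and reaches a leaf. The members reaching a given leaf form an {\it outcome}.
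\end{defn}

The next lemma is a form, modulo $\eta$, of Berry's sequentiality theorem \cite{berry}. We include a proof because the construction will be used again.

\begin{lem}\label{seq}
Given $M$ and a finite family of halting $r$-tuples, we can compute a decision tree in which two members have the same outcome iff they are equivalent.

Moreover, suppose that $\cc\sim\cc'$ and that each $c''_i$ is $c_i$ or $c'_i$. Then $\cc''$ is halting, $\cc''\sim\cc$, and $M\cc''=M\cc$.
\end{lem}
\begin{proof}
A {\it pattern} at the address $\gamma$ is either a {\it hole} $X\vec z$, or a term $\lambda z_{\gamma,1}\dots z_{\gamma,n}.\,y\,U_1\cdots U_{n+d}$ in which each $U_i$ is a pattern at $\gamma i$. Here $X$ is a variable that occurs nowhere else, and $\vec z$ lists the variables bound above the hole.

At each node of the decision tree we keep a tuple $\bb$ of patterns at $\emptyset$. For a member $\cc$ reaching the node, let $\sigma_{\cc}$ send the variable $X$ of a hole of $b_i$ at $\gamma$ to the closed term $\lambda\vec z.(c_i)_\gamma$. We maintain the invariant $\cc=\bb\sigma_{\cc}$. Initially every $b_i$ is a hole.

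Consider a node reached by some $\cc$. Develop the B\"ohm tree of $M\bb$, stopping wherever the head variable is a hole variable. Recall that $(M\bb)\sigma_{\cc}$ halts. If $Q\sigma_{\cc}$ halts, then $Q$ is solvable. If also the head of $Q$ is not a hole variable, then its arguments halt under $\sigma_{\cc}$, with smaller normal forms. So the development is finite and effective. There are two cases.

{\it No hole variable is met.} Then $M\bb$ has a closed normal form, and we make the node a leaf. Every closed instance of $\bb$ is halting, with that same value. Any two such instances are equivalent, a witness being obtained by substituting $\bot$ for all hole variables. Different components have different hole variables, so mixing components of instances gives another instance.

{\it Some hole variable $X$ is met.} Let its hole lie in $b_i$ at $\gamma$. We ask $(i,\gamma)$. For every member $\cc$ reaching the node we claim:
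\begin{equation}\label{needed}
\text{if $\ee\sqsubseteq\cc$ and $M\ee$ is total, then $\ell(e_i,\gamma)$ is defined.}
\end{equation}
Let $\cc^\circ$ be the instance of $\bb$ obtained by changing the value of $\sigma_{\cc}$ at $X$ to $\bot$. Then $M\cc^\circ$ is not total, since it is unsolvable where $X$ was met. The labels of $\cc^\circ$ agree with those of $\cc$, except in component $i$ at $\gamma$ and its extensions. If $\ell(e_i,\gamma)$ were undefined, we would have $\ee\sqsubseteq\cc^\circ$ and so $M\ee\sqsubseteq M\cc^\circ$, a contradiction.

By (\ref{needed}) with $\ee=\cc$, every member can answer. By (\ref{needed}) with a witness, equivalent members give the same answer. For an answer $(y,d)$, let $n$ be the largest arity at $\gamma$ of the terms $c_i$ giving that answer. On this branch replace the hole by $\lambda z_{\gamma,1}\dots z_{\gamma,n}.\,y\,U_1\cdots U_{n+d}$, where the $U$'s are new holes. By (\ref{eta}) the invariant is preserved.

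It remains to show that the construction stops. Choose $h$ as in Theorem~\ref{cont} for all members. By (\ref{needed}), $\ell(c_i^{[h]},\gamma)$ is defined whenever $(i,\gamma)$ is put to $\cc$. If $\gamma$ has length at least $h$, it must then lie outside the unexpanded B\"ohm tree of $c_i$, so $(c_i)_\gamma$ is a variable. In that case $n=d=0$ and no hole is created. Thus each step replaces a hole by finitely many deeper ones, and the depth is bounded. Every branch is finite, and so is the tree.

For the last assertion, apply the construction to the family $\{\cc,\cc'\}$.
\end{proof}

Applying the lemma to families of two or three tuples shows that $\sim$ is an equivalence relation, and that it can be decided for tuples known to be halting. We refer to the last assertion of the lemma as {\it mixing}.

\begin{defn}
A {\it type} is an equivalence class of halting pairs $(E,u)$ for $M\equiv\lambda fx.fx$. A closed term $u$ {\it fits} the type $\tau$ if $(E,u)\in\tau$ for some $E$.

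For a vertex $v$ of a halting program $p$, let $E_v\equiv\lambda y.p'$, where $p'$ is $p$ with the subprogram at $v$ replaced by $y$. The {\it type of $v$} is the type of $(E_v,p_v)$.
\end{defn}

By mixing, if $u$ fits $\tau$, then $(E,u)\in\tau$ for every $E$ that is a first component in $\tau$. In particular:
\begin{equation}\label{root}
\text{a term that fits the type of the root of $p$ halts and is equal to $p$.}
\end{equation}
A unary vertex has the same type as its child.

For binary vertices we use triples $(E,u_0,u_1)$, with $M\equiv\lambda fxy.f(xy)$. A halting triple determines the three pairs
\[ (E,\,u_0u_1),\qquad(\lambda y.E(yu_1),\,u_0),\qquad(\lambda y.E(u_0y),\,u_1). \]
Call their types $\tau,\tau_0,\tau_1$. For a binary vertex $v$ with children $v0,v1$, the triple $(E_v,p_{v0},p_{v1})$ determines in this way the types of $v$, $v0$ and $v1$.

\begin{lem}\label{paste}
The types $\tau,\tau_0,\tau_1$ depend only on the class of the triple. If $u'_0$ fits $\tau_0$ and $u'_1$ fits $\tau_1$, then $u'_0u'_1$ fits $\tau$.
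\end{lem}
\begin{proof}
The three pairs formed from a witness for two triples are witnesses for the corresponding pairs. This proves the first assertion.

Put $E_0\equiv\lambda y.E(yu_1)$. We have $(E_0,u'_0)\sim(E_0,u_0)$; let $(E',e)$ be a witness. Then $E_0e\sqsupseteq E'e$ is total, so $(E,e,u_1)$ witnesses $(E,u'_0,u_1)\sim(E,u_0,u_1)$. In the same way $(E,u_0,u'_1)\sim(E,u_0,u_1)$. By mixing, $(E,u'_0,u'_1)\sim(E,u_0,u_1)$. Hence $(E,u'_0u'_1)\in\tau$.
\end{proof}

\Comment Types play the role that crossing sequences play for one-tape machines \cite{hennie}, and Lemma~\ref{paste} is the corresponding cut-and-paste property.

\section{Output probability and complexity}

We now show that programs can read decision trees. An {\it open program} is a program that may also have the variables $y_1,y_2,\dots$ at leaves of its core. Variables have length 0, and guards and cores are defined as before. We identify $y_l$ with $z_{\emptyset,l}$.

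An {\it open tuple} of {\it signature} $(k_1,\dots,k_r)$ is a tuple $\bt=(t_1,\dots,t_r)$ of open programs in which $t_i$ uses only $y_1,\dots,y_{k_i}$, and each variable occurs at most once altogether. Put $k=\max k_i$, $w(\bt)=\prod w(t_i)$ and $\|\bt\|=\sum\|t_i\|$. The {\it closure} of $\bt$ has the components $\lambda y_1\dots y_{k_i}.t_i$. Equivalence and decision trees for open tuples refer to their closures.

Replacing the subprogram at a vertex by a variable simply cuts the core at that vertex. For the converse operation we use {\it wrapped} programs, those of the form $(\kappa g)\kappa$. Wrapping preserves the value of $g$ and multiplies its weight by a constant. A wrapped program is longer than $\kappa$ and is not a guard. So substituting wrapped programs for variables simply grafts their cores onto the corresponding leaves.

The next lemma uses the B\"ohm-out technique \cite[Section 10.3]{barendregt} and is close to the separation theorem of \cite{CDR}. We need a version in which a single closed term is substituted for each variable. Put
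\[ R_{q,a}\equiv\lambda x_1\dots x_qf.\,f\,\overline a\,x_1\cdots x_q. \]
Say that $y_l$ is {\it seen} in an outcome if, on the path to that outcome, some question $(i,\gamma)$ with $l\le k_i$ receives an answer of the form $(y_l,d)$.

\begin{lem}\label{read}
Given a finite set of open tuples of one signature and a decision tree for it, we can compute a number $q$ and a closed term $D$ with the following property. For $\nu\in\NN^k$, let $\rho_\nu$ substitute $R_{q,\langle y_l,\nu_l\rangle}$ for $y_l$. For every member $\bt$, the term $D(t_1\rho_\nu)\cdots(t_r\rho_\nu)$ equals a numeral. This numeral codes the outcome of $\bt$ together with those $\nu_l$ for which $y_l$ is seen.
\end{lem}
\begin{proof}
Consider all closures $\cc$ of members, all questions $(i,\gamma)$ put to $\cc$, and all prefixes $\gamma'$ of $\gamma$. Write $(y,d)=\ell(c_i,\gamma')$. Choose $n\ge k$ so large that, in all these cases, $n$ is at least the arity of $c_i$ at $\gamma'$ and $n+d$ is at least every entry of $\gamma$. Let $q$ be at least all the numbers $n+d$.

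Fix $i$. Let $\rho$ agree with $\rho_\nu$ on $y_1,\dots,y_{k_i}$ and send every other variable $z$ to $R_{q,\langle z,0\rangle}$. By (\ref{eta}), applying $(c_i)_{\gamma'}\rho$ to $\rho(z_{\gamma',1}),\dots,\rho(z_{\gamma',n})$ gives
\begin{equation}\label{stuck}
R_{q,a}\,U_1\cdots U_h,\qquad\text{where } R_{q,a}\equiv\rho(y),\quad h=n+d\le q,\quad U_j\equiv(c_i)_{\gamma'j}\rho.
\end{equation}
For $\gamma'=\emptyset$, the first $k_i$ of these applications have already been made in $t_i\rho_\nu$. All the other arguments that we must supply are independent of $\nu$.

For $0\le h\le q$ put $V_h\equiv\lambda x_0x_1\dots x_{q+h}f.\,f\,x_0\,\overline h\,x_1\cdots x_q$. Apply (\ref{stuck}) to the fixed list $V_q,V_{q-1},\dots,V_0$. The term $R_{q,a}$ absorbs $V_q,\dots,V_{h+1}$ and passes control to $V_h$. The result is
\[ \lambda f.\,f\,\overline a\,\overline h\,U_1\cdots U_h\,V_q\cdots V_{h+1}. \]
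Fixed projections extract $\overline a$, $\overline h$ and the terms $U_j$.

Repeating this along $\gamma$, a closed term independent of $\bt$ and $\nu$ obtains from $t_i\rho_\nu$ the numbers $a$ and $h$ at $\gamma$. They determine the answer to $(i,\gamma)$, and also $\nu_l$ if the head variable is $y_l$ with $l\le k_i$. The term $D$ follows the decision tree by case distinctions on these numerals.
\end{proof}

The term $D$ and the number $q$ may be enormous. However, for a nearly best tree they have short descriptions, and this bounds all trees.

\begin{prop}\label{count}
For each signature there is an integer $C\ge1$ with the following property. Let $n\ge2$ and $\theta/2\le\varphi\le\theta$. Take any decision tree for a finite set of open tuples of this signature with $\|\bt\|\le n$. Then its outcomes $\Lambda$ satisfy
\[ \sum_\Lambda w(\Lambda)^\varphi\le1+n^{C}\max_{1\le i\le Cn}N(i)2^{-\varphi i}. \]
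In particular $\sum_\Lambda w(\Lambda)^\theta\le n^{O(1)}$.
\end{prop}
\begin{proof}
Suppose that fixed wrapped programs of total length $\ell$ are substituted for $y_1,\dots,y_k$. A tuple $\bt$ is recovered from the result by naming the vertex, if any, of each variable. So the substitution is at most $(n+\ell+1)^k$-to-one. In particular, all tuples with $\|\bt\|\le n$ together have weight $n^{O(1)}$. Also, tuples with the same cores have the same outcome, so there are $2^{O(n)}$ nonempty outcomes.

For an integer $j\ge1$, let $J$ be the largest number of outcomes of weight greater than $2^{-j}$, taken over all sets and trees as in the statement. Assume $J>0$ and put $h=\floor{\log J}=O(n)$. Being a decision tree with at least $2^h$ such outcomes is a c.e.\ property. So from $(n,j,h)$ we can find such a set and tree, and then compute $q$ and $D$ by Lemma~\ref{read}. By Fact~\ref{kleene}, the terms $D$ and $R_{q,\langle y_l,0\rangle}$ are equal to wrapped programs of length $O(\log(n+j))$.

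Use these programs to form $D(t_1\rho_0)\cdots(t_r\rho_0)$. Each of the $2^h$ outcomes then gives a different number $x$ with $P(x)>2^{-j}(n+j)^{-O(1)}$. Therefore
\[ J\le2N\big(j+O(\log(n+j))\big). \]

Return to the given tree. For a large constant $C'$, the outcomes of weight at most $2^{-C'n}$ contribute at most 1 to the sum. Group the others by the least $j\ge1$ with $w(\Lambda)>2^{-j}$. Within a group, $w(\Lambda)\le n^{O(1)}2^{-j}$. So the group contributes at most $n^{O(1)}N(i)2^{-\varphi i}$ for an integer $i=j+O(\log n)$. There are $O(n)$ groups. The last assertion follows from (\ref{Nupper}).
\end{proof}

We can now prove that output probabilities obey Zipf's law with exponent $1/\theta$. For universal machines, the connection with Zipf's law is discussed by Manin \cite{manin}. Arguments by subadditivity for comparing LISP characters with bits go back to Chaitin \cite{chaitin92}. Here (\ref{pair}) alone gives $\log N(j)=\theta j+o(j)$; the point is the error term.

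\begin{thm}\label{zipf}
For all large $j$, $\ \theta j-O(\log^2j)\le\log N(j)\le\theta j+O(1)$.
\end{thm}
\begin{proof}
The upper bound is in (\ref{Nupper}). Let $\theta/2\le\varphi<\theta$. For a finite set $\F$ of open programs, viewed as open tuples of signature $(2)$, let $Y(\F)$ be the maximum of $\sum_\Lambda w(\Lambda)^\varphi$ over the decision trees for subsets of $\F$.

First, give tuples the product weight. Every decision tree for a subset of $\F_1\times\dots\times\F_r$ then satisfies
\begin{equation}\label{product}
\sum_\Lambda w(\Lambda)^\varphi\le Y(\F_1)\cdots Y(\F_r).
\end{equation}
This is clear if no question is asked. If the first question is $(i,\gamma)$, let $\F_i^a$ consist of the members of $\F_i$ with label $a$ at $\gamma$. Then $\sum_aY(\F_i^a)\le Y(\F_i)$, and (\ref{product}) follows by induction on the tree.

Secondly, fix $n\ge6$, and let $Y\ge1$ be the supremum of $Y(\F)$ over the sets whose members have at most $n$ vertices. We cut a program $p$ into such pieces. Working upwards, mark a vertex as soon as the part of its subtree not yet cut off has at least $n/4$ vertices. Then mark the root, and all least common ancestors of marked vertices. Cutting at the marks gives at most $8\|p\|/n+2$ pieces. Each piece has at most one piece directly below it through each child of its root; we put $y_1$ and $y_2$ in these places. Each piece then has at most $n$ vertices, and $w(p)$ is the product of their weights.

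There are at most $4^r$ ways to arrange $r$ pieces in a binary tree. For each arrangement, a closed term $M$ reassembles $p$ from the closures of its pieces. For $j\ge n$, cut up all programs in the $N(j)$ sets $B_x$ of (\ref{Bx}). Each has at most $C_2j/n$ pieces, where $C_2=8C_1+2$. Apply Lemma~\ref{seq} to each arrangement. The programs in one outcome have the same value, so by (\ref{product}),
\[ N(j)2^{-\varphi(j+1)}\le\sum_xw(B_x)^\varphi\le\sum_{1\le r\le C_2j/n}(4Y)^r\le(8Y)^{C_2j/n}. \]
Letting $j\to\infty$ and using (\ref{Nupper}), we obtain $8Y\ge2^{(\theta-\varphi)n/C_2}$.

Thirdly, let $C$ be the constant of Proposition~\ref{count} for the signature $(2)$. Put $A=C_2(C+2)$ and $\varphi=\theta-A(\log n)/n$, with $n$ large. Then $8Y\ge n^{C+2}$, so some $i\le Cn$ satisfies
\[ N(i)2^{-\theta i}\cdot n^{Ai/n}\ge n^2/16. \]
As $N(i)2^{-\theta i}\le Z(\theta)$, this forces $i\ge n/A$ for large $n$. It also gives $N(i)2^{-\theta i}\ge n^{-AC}$.

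Finally, for a large integer $j$ take $n=\floor{j/(2C)}$. We obtain $i$ with
\[ j/(4AC)\le i\le j/2,\qquad\log N(i)\ge\theta i-O(\log j). \]
By (\ref{pair}), $N(j)\ge N(i)N(j-i-C_0)$. Repeat with $j-i-C_0$ in place of $j$, until the remainder first falls below a constant so large that $N$ is still positive there. This takes $O(\log j)$ steps, each losing $O(\log j)$.
\end{proof}

For a universal self-delimiting machine, the coding theorem \cite{levin,chaitin75} says that the negative logarithm of the output probability is $H(x)+O(1)$. Here is its counterpart for combinatory languages.

\begin{thm}\label{coding}
For all $x\in\NN$,
\[ H(x)-O(\log H(x))\le\theta\log\frac1{P(x)}\le H(x)+O(\log^2H(x)). \]
The second inequality also holds for every closed term in place of $x$.
\end{thm}
\begin{proof}
The sets $\{x\mid P(x)>2^{-j}\}$ are c.e.\ uniformly in $j$. Let $h=H(x)$, and let $j$ be the least integer with $N(j)\ge2^h$. By Theorem~\ref{zipf}, $\theta j\le h+O(\log^2h)$. Read a shortest description of $x$ as a binary number, and let $x'$ have that index in the enumeration of the $j$th set. Then $x$ is computable from $(x',j,h)$, and Fact~\ref{kleene} gives $P(x)\ge2^{-j-O(\log h)}$. The same argument applies to a closed term. This proves the second inequality.

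For the first, take $j=\floor{\log(1/P(x))}+1$, which we now know to be $O(h)$. Describing $x$ by $j$ and its index in the $j$th set gives $h\le\log N(j)+O(\log j)\le\theta j+O(\log h)$.
\end{proof}

\section{Randomness of the halting probability}

\begin{thm}\label{main}
Let $L$ be a combinatory language, $s\ge1$ computable, and $\theta$ the output exponent of $L$ at $s$. Let $a$ be a computable real function on programs such that $\delta w(p)\le a(p)\le w(p)$ for some constant $\delta>0$. Then $\alpha=\sum_{p\text{ \rm halts}}a(p)$ satisfies
\[ \theta m-O(\log^2m)\le H(\alpha[m])\le\theta m+O(\log m). \]
This applies to $\Omega_L(s)$, to $\zeta_L(s)$ and, for $s>1$, to the natural halting probability $\zeta_L(s)/\zeta(s)$, where $\zeta$ is the Riemann zeta function.
\end{thm}
\begin{proof}
The last sentence holds because $2^{|p|}\le n_p<2^{|p|+1}$.

The lower bound combines Theorem~\ref{coding} with Chaitin's argument \cite{chaitin75}. Given $\alpha[m]$, enumerate halting programs until their contributions exceed $0.\alpha[m]$. Let $x$ be the least number whose numeral is the value of none of them. Then $\delta P(x)\le2^{-m}$ and $H(x)\le H(\alpha[m])+O(1)=O(m)$. By Theorem~\ref{coding}, $\theta m\le H(\alpha[m])+O(\log^2m)$.

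For the upper bound, compute from $m$ a finite set $\mathcal A$ of programs with $\|p\|\le C_1m$ whose complement has weight at most $2^{-m}$. This is possible by the choice of $C_1$ and because $w\le\mu$, where $\mu$ is a computable probability distribution. We enumerate the halting members of $\mathcal A$ in large batches.

A program $p$ has {\it sections} of the following finitely many kinds:
\begin{itemize}
\item the triple $(E_v,p_{v0},p_{v1})$, for each binary vertex $v$;
\item the pair $(E_v,p_v)$, for each leaf $v$, with one kind for each basis term;
\item the root pair $(I,p)$.
\end{itemize}
We regard each section as the open tuple obtained by cutting $p$. This tuple has at most $C_1m+1$ vertices, has weight at least $w(p)$, and determines $p$. Divide the sections of the halting members of $\mathcal A$ into classes $\Lambda$, by kind and by equivalence. Lemma~\ref{seq} and Proposition~\ref{count} give
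\begin{equation}\label{sections}
\sum_\Lambda w(\Lambda)^\theta\le m^{O(1)}.
\end{equation}

Let $A$ be a finite set of halting programs. Say that $A$ {\it accepts} $p$ if types can be assigned to the vertices of $p$ so that:
\begin{enumerate}
\item each leaf gets the type of a leaf with the same basis term in some member of $A$;
\item each unary vertex gets the same type as its child;
\item each binary vertex and its two children get, in order, the types of a binary vertex and its two children in some member of $A$;
\item the root gets the type of the root of some member of $A$.
\end{enumerate}
Only finitely many types are involved, and we can decide which of them coincide. So acceptance is decidable. By induction with Lemma~\ref{paste}, each $p_v$ fits the type assigned to $v$. By (\ref{root}), every accepted program halts.

Conversely, suppose that $p$ halts and that each of its sections is equivalent to a section of the same kind of a member of $A$. Then the true types of the vertices of $p$ show that $A$ accepts $p$.

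Put $A_0=\emptyset$. To obtain $A_{i+1}$, wait for a program in $\mathcal A\setminus A_i$ to halt and add it to $A_i$. Then keep adding members of $\mathcal A$ accepted by the current set until there are no more. After finitely many steps all halting members of $\mathcal A$ have been added.

A program in $A_{i+1}\setminus A_i$ is not accepted by $A_i$. So it has a section in a class that is represented in $A_{i+1}$ but not in $A_i$. The weight of $A_{i+1}\setminus A_i$ is thus at most the total weight of these new classes. Each class is new only once. By (\ref{sections}), for any $i_0<i_1<\cdots$,
\begin{equation}\label{increments}
\sum_lw(A_{i_{l+1}}\setminus A_{i_l})^\theta\le m^{O(1)}.
\end{equation}

Fix a computable rational function $w'$ with $w\le w'\le2w$. Call a step a {\it checkpoint} if the $w'$-weight added since the previous checkpoint, or since the start, exceeds $2^{-m}$. By (\ref{increments}), the number $J$ of checkpoints is at most $2^{\theta m}m^{O(1)}$. Given $m$ and $J$, we run the construction up to the last checkpoint. The halting programs still missing have weight at most $2\cdot2^{-m}$. This determines $\alpha$ to within $O(2^{-m})$, and $O(1)$ further bits determine $\alpha[m]$. Hence $H(\alpha[m])\le\theta m+O(\log m)$.
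\end{proof}

\begin{cor}
The halting probability and the zeta number of Iota both have effective Hausdorff and packing dimension $\theta(1)\in(0,1)$. Neither is asymptotically random, and nor is the natural halting probability of Iota at any computable $s>1$.
\end{cor}

\Comment Bounding complexity by a sum of powers of increments, as in (\ref{increments}), is the idea behind Tadaki's $T$-convergence \cite{tadaki09}.

The failure of asymptotic randomness does not depend on the convention for halting. Take any c.e.\ property of programs that depends only on the core. Adding one core at a time, and using (\ref{cores}) in place of (\ref{sections}), the checkpoint argument gives dimension less than 1. We claim the exact value $\theta$ only for $\beta$-normal forms.

\section{Randomness of the exponent}

The idea of our last result is the following. From $\theta[m]$ we can find a nearly optimal family of programs with about $2^m$ vertices. Each has nearly $2^m$ distinguishable vertices. Planting a term $R_{q,a}$ at one of them conveys nearly $m$ new bits, at a cost of about $H(\theta[m])$ bits. If the cost were much smaller than $m$, we would beat the exponent $\theta$. We first show that there are many distinguishable vertices.

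\begin{lem}\label{few}
For $T\ge1$, at most $T(T^2+\#\B)^T$ numerals are values of programs whose vertices have at most $T$ different types.
\end{lem}
\begin{proof}
For each type $\tau$ occurring in such a program $p$, choose a vertex of that type with the fewest vertices below it. This vertex is not unary. If it is a leaf, let $p^\tau$ be its basis term. If its children have types $\tau_0,\tau_1$, put $p^\tau\equiv p^{\tau_0}p^{\tau_1}$. The recursion is well founded by the choice of vertices. By Lemma~\ref{paste}, $p^\tau$ fits $\tau$. For the type $\tau$ of the root, (\ref{root}) gives $p^\tau=p$. So the value of $p$ is determined by at most $T$ such equations, one of which is distinguished.
\end{proof}

\begin{thm}\label{thetarandom}
For every combinatory language and every computable $s\ge1$, the output exponent satisfies $H(\theta[m])\ge m-O(\log^2m)$. Thus $\theta$ is a c.e.\ asymptotically random real.
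\end{thm}
\begin{proof}
Let $m$ be large. Put $h=H(\theta[m])=O(m)$, $j=2^m$, $n=C_1j$ and $k=m^2$.

\smallskip\noindent{\it Choosing programs.} By Theorem~\ref{zipf}, we can compute from $\theta[m]$ an integer $G\ge\theta j-O(m^2)$ with $N(j)\ge2^G$. We then find $2^G$ numbers $x$ and sets $B_x$ satisfying (\ref{Bx}). Let $T=\floor{\delta j/m}$, where $\delta<\theta/4$ is a fixed positive rational. The bound in Lemma~\ref{few} is then at most $2^{3Tm}\le2^{G-1}$. So we can retain $2^{G-1}$ numbers $x$ for which every $p\in B_x$ has more than $T$ types.

In each retained program $p$, select $T$ vertices of distinct types, avoiding the type of the pair $(\lambda y.p,\bot)$. For each selected vertex $v$,
\begin{equation}\label{active}
E_v\bot\text{ is not total.}
\end{equation}
Otherwise $E_v\bot\sqsubseteq p$ would imply $p\sqsubseteq E_v\bot$, hence $\lambda y.p\sqsubseteq\lambda y.E_v\bot\sqsubseteq E_v$. The pair $(\lambda y.p,\bot)$ would then witness its own equivalence to $(E_v,p_v)$.

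\smallskip\noindent{\it Cutting them.} Order the selected vertices by nondecreasing $\|p_v\|$, and form $k$ consecutive groups of size $T'=\floor{T/k}$. Note that $\log T'=m-O(\log m)$. For each $l$ choose a vertex $v_l$ from the $l$th group. If $v_l$ lies strictly below $v_i$, then $l<i$. Cut $p$ at these vertices, writing $y_l$ in place of the subprogram at $v_l$. Let $t_l$ be the piece rooted at $v_l$, and $t_{k+1}$ the top piece.

We obtain an open tuple $\bt$ of signature $(0,1,\dots,k)$ in which every $y_l$ occurs. It determines $p$ and the chosen vertices, and it satisfies $w(\bt)=w(p)$ and $\|\bt\|\le n+k$.

For a tuple $\ee$ of $k+1$ closed terms, define recursively
\[ U_i(\ee)\equiv e_i\,U_1(\ee)\cdots U_{i-1}(\ee). \]
Let $M$ be a closed term with $M\ee=U_{k+1}(\ee)$ for all $\ee$. Let $F_l(\ee)$ be obtained by running the same recursion with a variable $y$ in place of $U_l(\ee)$, and abstracting $y$ from the final term. Then $F_l$ and $U_l$ are monotone, and $F_l(\ee)U_l(\ee)=M\ee$. On the closure of $\bt$ their values are $E_{v_l}$ and $p_{v_l}$.

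So a witness $\ee$ for two of our tuples gives a witness $(F_l(\ee),U_l(\ee))$ showing that their $l$th vertices have the same type. The $T'^k$ tuples obtained from one program are therefore pairwise inequivalent.

Apply Lemma~\ref{seq} to all the tuples. Each outcome $\Lambda$ comes from a single $B_x$ and contains at most one tuple from each program, so $w(\Lambda)\le w(B_x)$. The outcomes coming from $B_x$ have total weight $T'^kw(B_x)$. As $\theta<1$,
\begin{equation}\label{gain}
\sum_\Lambda w(\Lambda)^\theta\ge T'^k\sum_xw(B_x)^\theta\ge T'^k\,2^{G-1-\theta(j+1)}\ge T'^k\,2^{-O(m^2)}.
\end{equation}

We claim that every $y_l$ is seen in every outcome. Suppose that $y_l$ is not seen in the outcome of $\bt$, and let $\bb$ be the patterns at that leaf in the proof of Lemma~\ref{seq}. Substitute $\lambda\vec z.\bot$ for the variable of each hole $X\vec z$; if $b_i$ is itself a hole, substitute $\lambda y_1\dots y_{i-1}.\bot$ instead. The resulting tuple $\ee$ lies below the closure of $\bt$, and $M\ee$ halts.

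The $i$th component of the closure has arity at least $i-1$ at $\emptyset$ whenever it is solvable. So for $i>l$ the term $e_i$ is equal to $\lambda y_1\dots y_{i-1}.e'_i$, where $y_l$ does not occur in $e'_i$. Hence $F_l(\ee)\bot=M\ee$. It follows that $E_{v_l}\bot\sqsupseteq F_l(\ee)\bot$ is total, contradicting (\ref{active}).

\smallskip\noindent{\it Filling the holes.} Compute $q$ and $D$ by Lemma~\ref{read}. Everything so far is computable from $\theta[m]$. Put $W=2k(n+k)$. For $l\le k$ and $0\le a<W$, the term $R_{q,\langle y_l,a\rangle}$ has complexity at most $h+\log W+O(\log m)=O(m)$. Theorem~\ref{coding} bounds from below the weight of the wrapped programs equal to this term. That weight is at least $2^{-O(m)}$, so by Lemma~\ref{tail} half of it is carried by programs with $O(m)$ vertices.

By the pigeonhole principle there is a set $\Gamma_{l,a}$ of wrapped programs, all equal to $R_{q,\langle y_l,a\rangle}$ and all with the same number of vertices, such that
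\begin{equation}\label{cost}
w(\Gamma_{l,a})^\theta\ge\varepsilon/W,\qquad\text{where }\varepsilon=2^{-h-C\log^2m}
\end{equation}
and $C$ is a large constant. Theorem~\ref{coding} also gives $P(D)^\theta\ge\varepsilon$.

Let $\nu\in\{0,\dots,W-1\}^k$. For $\bg\in\prod_l\Gamma_{l,\nu_l}$, let $\bt[\bg]$ be the result of substituting each $g_l$ for $y_l$. The purpose of $\nu$ is to make this substitution injective. Call $\nu$ {\it fresh} for $\bt$ if there is no $l$ and no vertex of $\bt$ whose subprogram $u$ omits $y_l$ and satisfies $u\rho_\nu=\rho_\nu(y_l)$. Once $l$, the vertex and the other coordinates are fixed, at most one value of $\nu_l$ is excluded. By the choice of $W$, at least half of all $\nu$ are fresh for a given $\bt$.

Suppose that $\nu$ is fresh for $\bt$ and $\bt'$, and that $\bt[\bg]\equiv\bt'[\bg']$. If $\bt\not\equiv\bt'$, descend the common cores from their roots. We reach a vertex where one tuple, say $\bt$, has a variable $y_l$, while the other has a subprogram $u\not\equiv y_l$. Then $u[\bg']\equiv g_l$, so $u\rho_\nu=\rho_\nu(y_l)$. By freshness $u$ contains $y_l$. But then $\|g_l\|>\|g'_l\|$, contrary to the choice of $\Gamma_{l,\nu_l}$. So $\bt\equiv\bt'$, and hence $\bg\equiv\bg'$.

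\smallskip\noindent{\it Counting outputs.} Let $\Lambda_\nu$ be the set of tuples in $\Lambda$ for which $\nu$ is fresh. As $z^\theta\ge z$ for $z\in[0,1]$,
\begin{equation}\label{fresh}
\sum_\nu w(\Lambda_\nu)^\theta\ge w(\Lambda)^\theta\sum_\nu\frac{w(\Lambda_\nu)}{w(\Lambda)}\ge\frac12W^kw(\Lambda)^\theta.
\end{equation}
Apply any program equal to $D$ to the components of $\bt[\bg]$, where $\bt\in\Lambda_\nu$. Since every variable is seen, the value is a number $x_{\Lambda,\nu}$ that codes both $\Lambda$ and $\nu$. By the injectivity just proved,
\[ P(x_{\Lambda,\nu})\ge2^{-s(k+1)}P(D)\,w(\Lambda_\nu)\prod_lw(\Gamma_{l,\nu_l}). \]
Raise this to the power $\theta$ and sum over $\Lambda$ and $\nu$. From (\ref{cost}), (\ref{fresh}) and (\ref{gain}) we get
\[ Z(\theta)\ge2^{-O(m^2)}\,\varepsilon^{k+1}\,T'^k. \]
Since $Z(\theta)$ is finite,
\[ (k+1)(h+C\log^2m)\ge k\big(m-O(\log m)\big)-O(m^2). \]
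With $k=m^2$ this gives $h\ge m-O(\log^2m)$. That $\theta$ is c.e.\ was shown in Proposition~\ref{exponent}.
\end{proof}

\begin{cor}
The degree of randomness of the zeta number of Iota is an asymptotically random real. In particular it is uncomputable and transcendental.
\end{cor}

\section{Open problems}

Is $\theta$ random, and so itself an Omega number? Theorem~\ref{thetarandom} leaves a gap of order $\log^2m$. Can the error $O(\log^2m)$ in Theorem~\ref{main} be reduced to $O(\log m)$?

Although $\theta(1)$ is uncomputable, it would be interesting to know its first few digits for Iota.

Our proofs use the fact that every subprogram is a closed term. Do the same theorems hold for the binary $\lambda$-calculus, where many variables may cross a cut? What is the exact degree of randomness when programs are evaluated only to weak normal form?

\end{document}
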